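\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithmic}

\spnewtheorem{thm}{Theorem}{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{defn}[thm]{Definition}{\bfseries}{\rmfamily}
\newcommand{\F}{\mathbb{F}_3}
\newcommand{\Count}{\mathit{Count}}

\begin{document}

\title{A Short Proof that X3SAT Solutions Can Be Counted in
$O(1.1120^n)$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Counting X3SAT Solutions}
\institute{}
\maketitle

\begin{abstract}
In the problem \#X3SAT, one is given clauses of at most three literals
over $n$ variables and has to count the assignments under which every
clause has exactly one true literal. Hoi, Jain and Stephan solved it in
$O(1.1120^n)$ time, using eighteen rules, a case analysis and the
bisection theorem of Monien and Preis. Recent preprints give
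subexponential algorithms by other methods.

We give a short elementary proof of the $O(1.1120^n)$ bound. Our
algorithm has six rules and one graph subroutine. It is deterministic,
uses polynomial space and runs in $O(1.1096^n)$ time. The proof consists
of linear algebra modulo $3$ and counting arguments, and it depends on no
cited theorem.
\end{abstract}

\section{Introduction}

Exact satisfiability, XSAT, asks for an assignment which makes exactly
one literal true in each clause of a given formula. Its restriction
X3SAT to clauses of at most three literals is NP-complete \cite{Sch78}.
This paper is about the counting version \#X3SAT, with the running time
measured by the number $n$ of variables.

Dahll\"of, Jonsson and Beigel \cite{DJB04} solved \#X3SAT in
$O(1.1487^n)$ time. Hoi, Jain and Stephan \cite{HJS20} lowered this to
$O(1.1120^n)$. They count the variables removed by each branching, which
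leads to nested cases about the clauses two steps away from the branching
variable. When no variable occurs three times, they apply the bisection
theorem of Monien and Preis \cite{MP06}, with special treatment of
chains, self-loops and cycles.

In 2026, preprints of OpenAI and of Anthropic gave subexponential
algorithms for \#3SAT; see Gaspers \cite{Gas26} for an account. Chen,
Jiang and Zhu \cite{CJZ26} derived from the first of them an algorithm
for \#XSAT with $2^{o(n)}$ time and polynomial space. These bounds are
asymptotically stronger than ours. The shortest proof of this kind known
to us is that of Gaspers \cite{Gas26}. It passes through a normal form
for constraint systems, a low-rank decomposition of crossing variables, a
second-moment grouping lemma and an iterated amplification.

In this paper, we prove the bound of Hoi, Jain and Stephan without
either apparatus. The idea is to read the clauses as linear equations
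modulo $3$ and to measure progress by the dimension $d$ of their solution
space.
\begin{itemize}
\item If $d$ is large, then only $n-d$ clauses are needed. The formula
becomes a cubic graph with at most $2(n-2d)$ vertices, which we cut into
halves.
\item If $d$ is small, then the pigeonhole principle gives a variable
whose two values lower $d$ by $1$ and $4$, or by $2$ and $3$. This one
lemma replaces the case analysis.
\end{itemize}
A single threshold decides between the two, and the result is
$O(1.1096^n)$.

Several ingredients are known. Jansen and Pieterse \cite{JP19} delete
linearly dependent clauses, and Bura \cite{Bur18} uses rank and nullity
to count solutions of positive X3SAT. Inclusion--exclusion was applied to
XSAT by Bj\"orklund and Husfeldt \cite{BH08} and combined with branching
by van Rooij, Nederlof and van Dijk \cite{RND09}. Our operations on
weighted graphs are those of Scott and Sorkin \cite{SS09}.
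Lemma~\ref{lem-helpful} is a version of the helpful-set lemma of Monien
and Preis \cite{MP06}, and Lemma~\ref{lem-cubic} is a version of a
theorem of Gaspers and Sorkin \cite{GS17}, whose strategy of branching
along a cut it follows. Both lemmas have slightly weaker constants than
the originals. Our contribution is the branching lemma, the trade-off in
$d$, and short direct proofs of these two graph lemmas.

\section{Preliminaries}

We write $O^*(\cdot)$ to suppress polynomial factors. A \emph{term} is a
literal or one of the constants $0,1$. A \emph{clause} is a list of at
most three terms, with repetitions allowed. A formula $\varphi$ consists
of $n$ variables and $m$ clauses. We assume that the input repeats no
clause, so that its size is polynomial in $n$. A \emph{solution} is an
assignment which makes exactly one term of each clause true. The
\emph{components} of $\varphi$ are those of the graph which joins two
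variables when they share a clause.

\begin{defn}
Read $\bar x$ as $1-x$, and read a clause as the equation over $\F$ which
says that its terms add up to $1$. Let $A\subseteq\F^n$ be the affine
space defined by these equations, and let $d$ be its dimension, with
$d=0$ if $A$ is empty. An \emph{implied clause} is a clause on three
different variables whose equation holds on all of $A$.
\end{defn}

\noindent
The only number among $0,1,2,3$ which is $1$ modulo $3$ is $1$. Hence the
solutions of $\varphi$ are exactly the $0/1$-vectors in $A$, and they
satisfy all implied clauses. For example, if the three rows and two of
the columns of a $3\times3$ array of variables are clauses, then the
third column is an implied clause.

\begin{defn}
Suppose that $A$ is nonempty, and parametrise it by $p\in\F^d$, so that
each variable has the form $x=c_x+v_x\cdot p$. We call $v_x\in\F^d$ the
\emph{vector} of $x$. The \emph{rank} of a set $Y$ of variables is the
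dimension of the span of their vectors. We write $B(Y)$ for the set of
$0/1$-vectors in the projection of $A$ onto $Y$.
\end{defn}

\noindent
An equation $\sum a_xx=c$ holds on $A$ for some $c$ if and only if
$\sum a_xv_x=0$. The set of all variables has rank $d$. A member of
$B(Y)$ is determined by its values on any subset of $Y$ of the same rank,
so $|B(Y)|\le2^r$ if $Y$ has rank $r$. Substituting a term for a variable
never raises $d$, and fixing $k$ variables of rank $k$ lowers $d$ by $k$.

\begin{defn}
A \emph{network} is a simple graph $G$ of maximum degree at most $3$,
together with a function $f_v\colon\{0,1\}\to\mathbb Z[z]$ for each
vertex and a function $f_{vw}\colon\{0,1\}^2\to\mathbb Z[z]$ for each
edge. Its \emph{value} is
\[
 Z(G)=\sum_{\sigma\colon V(G)\to\{0,1\}}\ \prod_{v}f_v(\sigma_v)
 \prod_{vw}f_{vw}(\sigma_v,\sigma_w).
\]
It is \emph{cubic} if every vertex has degree $3$.
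\end{defn}

\noindent
There are two ways to delete a vertex $v$ when computing $Z(G)$. Neither
raises any degree.
\begin{itemize}
\item If $v$ has degree at most $2$, we can \emph{eliminate} it. Multiply
the functions of $v$ and of its edges, and sum over $\sigma_v$. The
result depends only on the neighbours of $v$. Multiply it into the edge
between the two neighbours (created if missing), into the only neighbour,
or, if there is no neighbour, into the final answer.
\item We can always \emph{branch} on $v$. For $b=0,1$, fix $\sigma_v=b$
and multiply the function of each edge $vw$ into $f_w$. This gives two
networks $G_0,G_1$ on the graph $G-v$, with
$Z(G)=f_v(0)Z(G_0)+f_v(1)Z(G_1)$.
\end{itemize}

\section{Algorithm}

The algorithm executes the first line which applies.

\medskip\noindent
Algorithm: $\Count(\varphi)$\\
Input: A formula $\varphi$\\
Output: The number of solutions of $\varphi$
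\begin{algorithmic}[1]
\STATE If $A$ is empty, return $0$. If there is no clause, return $2^n$.
\STATE If there are a set $Y$ of at most four variables, a variable
$x\in Y$ and a term $t$ over $Y\setminus\{x\}$ such that $x=t$ throughout
$B(Y)$, replace $x$ by $t$ and recurse.
\STATE If some clause can be deleted without changing $A$, delete it and
recurse.
\STATE If $\varphi$ has several components, recurse on each and return
the product.
\STATE If $d\ge\frac9{28}n$, return the count obtained from the network
of Lemma~\ref{lem-sparse}.
\STATE Choose variables $x,y_1,y_2,y_3$ of rank $4$ and implied clauses
$C_1,C_2,C_3$ such that $x$ and $y_i$ occur in $C_i$. For $b=0,1$, form
$\varphi_b$ by setting $x=b$ and, in each $C_i$ in which the literal of
$x$ is then true, setting the literal of $y_i$ to false. Return
$\Count(\varphi_0)+\Count(\varphi_1)$.
\end{algorithmic}

\medskip\noindent
A variable which is replaced or set leaves the formula. Line 2 preserves
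the count because every solution restricts to a member of $B(Y)$. Line 3
preserves it because $A$ determines the solutions. In Line 6, the values
given to the $y_i$ are forced by $x=b$, so the solutions of $\varphi_b$
correspond to the solutions of $\varphi$ with $x=b$.
Lemma~\ref{lem-branch} shows that the choice in Line 6 is always
possible. All tests and choices take polynomial time, by Gaussian
elimination and search over sets of boundedly many variables.

\section{Analysis of the Algorithm}

\subsection{Lines 1 to 4 of the algorithm}

Call $\varphi$ \emph{reduced} if none of Lines 1 to 4 applies. Its
equations are then consistent and linearly independent, so $m=n-d$.

\begin{lem}\label{lem-reduced}
In a reduced formula,
\begin{enumerate}
\item[(a)] every variable has rank $1$ and every two variables have rank
$2$;
\item[(b)] any three variables of rank $2$ are the variables of an
implied clause;
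\item[(c)] every four variables have rank at least $3$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $|Y|\le4$. Each variable of $Y$ splits $B(Y)$ into two parts
according to its value. Since Line 2 does not apply, both parts are
nonempty, and different variables give different unordered splits. A set
of size $1$, $2$ or $3$ has $0$, $1$ or $3$ such splits, respectively.
Now (a) follows from $|B(Y)|\le2^r$, where $r$ is the rank of $Y$.

Three variables of rank $2$ satisfy a nontrivial equation on $A$. By (a),
all its coefficients are $\pm1$, so it can be written as
$\ell_1+\ell_2+\ell_3=c$ with literals $\ell_i$. If $c=0$, then
$\ell_1=\ell_2=\ell_3$ on $0/1$-vectors, and Line 2 would apply. Negating
all three literals turns $c$ into $-c$, so we may take $c=1$. This proves
(b).

If a set $Y$ of four variables had rank $2$, then three of them would
form an implied clause and determine the fourth. Then $|B(Y)|\le3$, which
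leaves only three splits for four variables. This proves (c). \qed
\end{proof}

\noindent
By (a), a clause on fewer than three variables would have the equation
$0=0$ and fall under Line 3. So every clause of a reduced formula has
three different variables.

\subsection{Line 5 of the algorithm}

Let the vertices of a graph be divided into two sides $L$ and $R$. An
edge between the sides is a \emph{cut edge}. Put $D=7500$. A subset of
$L$ is \emph{helpful} if it has at most $D$ vertices and moving it to $R$
lowers the number of cut edges. As $D$ is a constant, we can search for
such a set in polynomial time.

\begin{lem}\label{lem-helpful}
If a cubic graph has $s>0.36\,|L|$ cut edges, then $L$ has a helpful
subset.
\end{lem}

\begin{proof}
A vertex of $L$ on two or more cut edges is helpful by itself, so assume
that there is none. Then $s$ vertices have degree $2$ in the graph
induced by $L$, and the others have degree $3$. Split each vertex of
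degree $2$ into two \emph{twins} of degree $1$. The resulting graph $H$
has $h=|L|+s\le2|L|$ vertices and $e=(3|L|-s)/2$ edges, so
\[
 h-e=(3s-|L|)/2>0.04\,|L|\ge h/50 .
\]

Divide $H$ into connected \emph{pieces}. A component with fewer than $50$
vertices is one \emph{small} piece. Every other component is divided into
pieces of $50$ to $150$ vertices. To do so, root a spanning tree at a
leaf and, while more than $150$ vertices remain, detach a smallest rooted
subtree with at least $50$ vertices. This subtree has at most $99$
vertices, since no vertex has more than two children.

Let $q$ edges join different pieces. Within a piece, the number of
vertices minus the number of edges is $1$ for a tree and at most $0$
otherwise. These differences add up to $h-e+q>h/50+q$, and at most $h/50$
pieces are not small. Hence more than $q$ pieces are small trees.

Each small tree has at least two leaves. Mark the twin of every such
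leaf. This marks more than $2q$ vertices, so some piece $X$ has more
marked vertices than the number $\delta$ of edges leaving it. Let $S$
consist of $X$ and the small trees which contain the twins of its marked
vertices. Then $|S|\le150+150\cdot49=D$, and only $\delta$ edges of $H$
leave $S$. Let $a$ be the number of twin pairs inside $S$. We have
$a>\delta$: if $X$ is a small tree then $\delta=0$, and otherwise its
marked vertices lie in different pairs.

Let $b$ twin pairs have just one member in $S$. Move to $R$ all vertices
of $L$ which are represented in $S$. This removes $a+b$ cut edges. A new
cut edge either leaves $S$ in $H$ or is the edge of one of the $b$
missing twins. So at most $\delta+b<a+b$ cut edges are created. \qed
\end{proof}

\begin{lem}\label{lem-cubic}
The value of a cubic network with $N$ vertices can be computed in
$O^*(2^{0.21N})$ steps, where an operation in $\mathbb Z[z]$ is one step,
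while storing polynomially many elements of $\mathbb Z[z]$.
\end{lem}

\begin{proof}
If $N\le10^7$, evaluate the sum directly. Otherwise divide the vertices
into two equal sides, and repeat the first possible step below. Here $L$
always denotes the side which is currently larger, with ties broken in a
fixed way.
\begin{enumerate}
\item[(i)] Eliminate a vertex of degree at most $2$.
\item[(ii)] Move a helpful subset of $L$ to $R$.
\item[(iii)] Branch on the end in $L$ of a cut edge.
\end{enumerate}
When no step is possible, the sides are cubic networks, possibly empty,
with no edge between them. Evaluate both recursively and multiply. The
choice of steps depends only on the graph and the sides, so it is the
same in all branches.

No step raises the number of cut edges, and (ii) and (iii) lower it. The
vertex in (iii) is on just one cut edge, as it is not helpful. Its three
neighbours, two in $L$ and one in $R$, are then eliminated by (i). So a
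branching and the eliminations after it remove at least four vertices, at
least three of them from $L$.

Put $M=N/2+D$. After $j$ branchings and their eliminations, each side has
at most $M-2j$ vertices. Indeed, at most $N-4j$ vertices remain, so the
smaller side has at most $M-2j-D$. It therefore meets the bound both
after a move and after the next branching. The larger side shrinks in a
move and loses at least three vertices in a branching.

At the first branching there are at most $0.36M$ cut edges, by
Lemma~\ref{lem-helpful}. So the final value of $j$ is at most $0.36M$. By
induction on $N$, the number of direct evaluations is at most
\[
 2^{j}\cdot2\cdot2^{0.21(M-2j)}=2^{1+0.21M+0.58j}
 \le2^{1+0.4188M}=2^{0.2094N+3142}\le2^{0.21N}.
\]
The recursion has polynomial depth and polynomial work at each node, and
we traverse it depth first. \qed
\end{proof}

\begin{lem}\label{lem-sparse}
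The solutions of a reduced formula can be counted in polynomial space and
$O^*(2^{0.42(n-2d)})$ time.
\end{lem}

\begin{proof}
If $t$ literals of a clause $C$ are true, then over the integers
\[
 \sum_{a\in\{0,1\}}(2a-1)\prod_{\ell\in C}(1-\ell+az\ell)
 =\begin{cases}0&\text{if }t=0,\\ z^t&\text{if }t\ge1.\end{cases}
\]
Multiply over all clauses and sum over all assignments. The coefficient
of $z^m$ in the resulting polynomial is the number of solutions.

This polynomial is the value of the following network. Each clause has a
vertex for its bit $a$, with the function $2a-1$. Each occurrence of a
variable has a vertex for the value of that variable, with the function
$1$. It is joined to its clause by an edge with the function
$1-\ell+az\ell$, where $\ell$ is its literal. Finally, the occurrences of
each variable are joined in a path, whose edges give $1$ on equal bits
and $0$ on different bits.

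The graph is connected and has $4m$ vertices and $6m-n$ edges. So the
number of edges minus the number of vertices is $2m-n=n-2d\ge-1$.
Eliminating a vertex of degree $1$ or $2$ keeps the graph connected and
does not raise this difference. We end with a single vertex, which is
trivial, or with a cubic network on $N$ vertices, where $N/2\le n-2d$.
Apply Lemma~\ref{lem-cubic}. Every polynomial which arises is a sum of at
most $2^{4m}$ monomials $\pm z^i$ with $i\le3m$, so each operation takes
polynomial time and space. \qed
\end{proof}

\subsection{Line 6 of the algorithm}

Here the formula is reduced and $d<\frac9{28}n$, so $n>3d$. Let
$\Gamma(x)$ consist of $x$ and all variables which share an implied
clause with $x$. If $\Gamma(x)$ has rank at least $4$, then extending
$\{x\}$ to a set of rank $4$ within $\Gamma(x)$ gives the variables
required in Line 6.

\begin{lem}\label{lem-branch}
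In a reduced formula with $n>3d$, some $\Gamma(x)$ has rank at least $4$.
\end{lem}

\begin{proof}
Suppose that every $\Gamma(x)$ has rank at most $3$. As $3m=3(n-d)>2n$,
some variable $w$ lies in three clauses. Two clauses share at most one
variable, since two independent equations on three or four variables
would contradict Lemma~\ref{lem-reduced}(a) or (c). Hence
$|\Gamma(w)|\ge7$, and the vectors of $\Gamma(w)$ span a space $U$ of
dimension $3$. Let $P\supseteq\Gamma(w)$ be the set of all variables
whose vectors lie in $U$.

Fix any $x\in P$. Over $\F$, exactly four two-dimensional subspaces of
$U$ contain $v_x$. By Lemma~\ref{lem-reduced}(a) and (c), they partition
$P\setminus\{x\}$ into four classes of size at most two. Thus $|P|\le9$.
Moreover, since $|P\setminus\{x\}|\ge6$, at least two classes have size
two. By Lemma~\ref{lem-reduced}(b), each of these forms an implied clause
with $x$. These clauses already span $U$, so $\Gamma(x)\subseteq P$.

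As the formula is connected, $P$ contains every variable. Then $d=3$ and
$n\le9$, contrary to $n>3d$. \qed
\end{proof}

\noindent
We can now bound the total running time.

\begin{thm}\label{thm-main}
The algorithm solves \#X3SAT deterministically in polynomial space and
$O^*(2^{0.15n})\subseteq O(1.1096^n)$ time. In particular, \#X3SAT can be
solved in $O(1.1120^n)$ time.
\end{thm}

\begin{proof}
Every recursive call lowers $n+m$, so the depth and the space are
polynomial. Put $\gamma=2^{7/15}$. In Line 5 we have $d\ge\frac9{28}n$,
and therefore
\begin{equation}\label{eq-balance}
 0.42\,(n-2d)\le0.15\,n\le\tfrac7{15}\,d .
\end{equation}

We first show that every call takes $O^*(\gamma^d)$ time. Give each leaf
of the recursion the weight $\gamma^{d'}$, where $d'$ is its dimension.
By Lemma~\ref{lem-sparse} and (\ref{eq-balance}), this bounds the time
spent at the leaf up to a polynomial factor. By induction, the leaves
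below a call have total weight at most $\max(n,1)\,\gamma^d$. Indeed,
Lines 2 and 3 raise neither $n$ nor $d$. Line 4 distributes the $n$
variables among components of dimension at most $d$. In Line 6, the
variable $x$ is fixed in both branches and each $y_i$ in exactly one. So
$d$ drops by $1$ and $4$, or by $2$ and $3$, and
\[
 \gamma^{-1}+\gamma^{-4}<0.724+0.275<1,\qquad
 \gamma^{-2}+\gamma^{-3}<0.524+0.379<1 .
\]

Now Lines 1 to 4 turn the input in polynomial time into at most $n$
reduced formulas, each with at most $n$ variables. So we may assume that
the input is reduced. If $d\ge\frac9{28}n$, then Line 5 takes
$O^*(2^{0.15n})$ time by (\ref{eq-balance}). Otherwise the time is
$O^*(\gamma^d)$, and $\gamma^d\le\gamma^{9n/28}=2^{0.15n}$. Finally,
$2^{0.15}<1.1096$. \qed
\end{proof}

\section{Variable-Weighted Counting}

The bookkeeping of \cite{HJS20} for small weights carries over. The
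weight of a solution is the sum of the weights of its true literals.

\begin{thm}
If the weights of the literals are nonnegative integers bounded by a
fixed polynomial in $n$, then the number of solutions of each weight can
be computed in polynomial space and $O(1.1096^n)$ time.
\end{thm}

\begin{proof}
Give a literal $\ell$ of weight $k$ the monomial $c(\ell)=u^k$, where $u$
is a new indeterminate. We compute the sum, over all solutions, of the
product of $c(\ell)$ over the true literals. When a variable is set to a
constant, multiply the result by the monomial of its true literal. When
$x$ is replaced by a literal $t$, multiply $c(t)$ by $c(x)$ and
$c(\bar t)$ by $c(\bar x)$. In Line 1, return
$\prod_x(c(x)+c(\bar x))$ in place of $2^n$. In Line 5, work over
$\mathbb Z[u,z]$ and give one occurrence of each variable $x$ the vertex
function $f(0)=c(\bar x)$, $f(1)=c(x)$. The recursion is unchanged, and
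all polynomials have polynomial size. \qed
\end{proof}

\section{Conclusions}

Measuring a formula by its dimension modulo $3$ reduces the
$O(1.1120^n)$ bound for \#X3SAT to one branching rule and one procedure
for cubic graphs. The resulting base, $1.1096$, is slightly smaller. We
chose the constants to keep the proofs short and make no claim of
practical speed.

Beyond their main theorem, Hoi, Jain and Stephan also count the solutions
of maximum weight when the weights are exponentially large. We do not
reprove that extension. Lemma~\ref{lem-sparse} uses subtraction, so it
would not suffice there to keep only the terms of largest weight.

\end{document}
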